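# A One-Lemma Analysis of Sample-then-Scan Statistics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spatial scan statistics locate regions where a measured quantity departs from a baseline. Matheny, Singh, Zhang, Wang, and Phillips showed that two random samples, with sizes independent of the data, approximate the Kulldorff statistic within an additive $\varepsilon$. Their proof imports the $\varepsilon$-net theorem, a VC-dimension bound for symmetric differences, and the optimal $\varepsilon$-sample theorem.

We give a short proof that uses none of these, and no packing lemma. A single sampling lemma controls both samples. Its main step merges ranges that agree on a few random probes and bounds the cost of a merge by the AM–GM inequality. The only imported facts are Sauer's lemma and the inequalities of Hoeffding and Chebyshev. Nothing is lost in either sample size.

## 1. INTRODUCTION

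The Kulldorff scan statistic [7] is a standard tool for locating disease outbreaks and other spatial anomalies. Computing it exactly means scoring every candidate region against the whole data set. Matheny *et al.* [10] avoid this with two random samples: a small *net* $N$ proposes the regions, and a larger *sample* $S$ scores them. Their main result [10, Theorem 5.2] says that the best score changes by at most $\varepsilon$. Later algorithms and applications reuse this analysis [9, 11, 12].

**The Existing Proof.** The argument of [10] combines a gradient estimate with three imported results.

(I1) Symmetric differences of ranges of VC-dimension $\nu$ have VC-dimension $O(\nu\log\nu)$.

(I2) A small random sample is an $\varepsilon$-net [5].

(I3) With probability $1-\delta$, a random sample of size $O((\nu+\log\frac1\delta)/\varepsilon^2)$ estimates the mass of every range within $\varepsilon$ [8, 15].

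Most of the difficulty lies in (I3), since a plain union bound loses a factor $\log\frac1\varepsilon$. The usual proof first establishes a packing lemma [3, 4] and then chains through packings of shrinking radius; see [1] for a recent account. The simplest self-contained treatment we know is by Csikós and Mustafa [2], and it yields the stronger relative approximations. It proves a weaker sampling theorem by recursion, deduces a packing lemma, chains to get a second sampling theorem, and composes the two.

### 1.1 Our Approach and Results

We prove the theorem of [10] without (I1)–(I3), using two observations.

First, a chain does not need links that are certified to be short. We link two ranges whenever they agree on $k$ random probes. Suppose they differ on a fraction $p$ of $s$ points. They are linked with probability at most $e^{-pk}$, and their randomly signed counts are more than $t$ apart (in a given direction) with probability at most $e^{-t^2/(2ps)}$. The product is at most $e^{-t\sqrt{2k/s}}$ *whatever $p$ is*. This removes the packing lemma and gives the high-probability bound directly.

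Second, the net needs no probabilistic argument of its own. Once $N$ is cut into blocks, the same lemma with error $1/2$ shows that $N$ works.

**Relation to Earlier Ideas.** Our proof is still a chaining argument in the sense of Kolmogorov and Dudley, and it uses the ghost sample of Vapnik and Chervonenkis [16]. Separating sets by random points is the idea behind Dudley's packing bound [3]. What we have not seen before is letting those points define the links and then eliminating the distance as above. Our count of traces on blocks is familiar from multiple-instance learning [13] and trajectory ranges [11], and its use for nets may be folklore. The symmetric differences and the closing gradient estimate follow [10].

The printed statement in [10] suppresses a parameter $\rho$ and is informal about a cutoff on range sizes. Section 3 makes both explicit. Section 4.4 shows that the statement is false if its constants are independent of $\rho$, or if the cutoff is imposed on the two statistics separately with no margin.

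## 2. PRELIMINARIES

### 2.1 Scan Statistics

Let $X$ be a finite set and $\mathcal A$ a family of its subsets, called *ranges*, with VC-dimension at most $\nu$, where $\nu\ge1$. Normalize the measured and baseline values to probability distributions $m$ and $b$ on $X$. Write $z(A)=(m(A),b(A))$. The score of $A$ is $\phi(z(A))$, where

$$\phi(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}.$$

### 2.2 Traces and Tail Bounds

The *trace* of a set $F$ on a sequence $x_1,\dots,x_k$ is $\{i: x_i\in F\}$. Two sets *agree* on the sequence if their traces are equal. Besides Chebyshev's inequality, we use two facts.

**Sauer's Lemma [14, 16].** For $k\ge\nu$, the family $\mathcal A$ has at most $(ek/\nu)^\nu$ traces on any sequence of at most $k$ points.

**Hoeffding's Inequality [6].** A sum of $r$ independent uniform signs $\pm1$ exceeds $t\ge 0$ with probability at most $e^{-t^2/(2r)}$.

For a positive integer $d$, say that a family has *growth $d$* if, for every integer $j\ge0$, it has at most $e^{jd}$ traces on every sequence of $(4^j-1)d$ points.

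## 3. THE SAMPLE-THEN-SCAN STATISTIC

Let $N_m$ and $S_m$ consist of $n$ and $s$ independent draws from $m$, respectively. Define $N_b$ and $S_b$ likewise from $b$. The four samples need not be independent of one another. Put $N=N_m\cup N_b$, and let $\hat z(A)$ be the pair of fractions of $S_m$ and of $S_b$ that lie in $A$.

**Net Ranges.** The scan replaces a range $A$ by its *net range* $A_N=\psi(A\cap N)\cap X$. The mapping $\psi$ is *conforming* [10], which means that $A_N\in\mathcal A$ and that $A_N$ agrees with $A$ on $N$. Any other rule with these two properties serves equally well below.

**Admissible Ranges.** The gradient of $\phi$ is unbounded near the boundary of the unit square, so extreme ranges are excluded. For $0<\varepsilon<\rho\le1$, let

$$Q_t=[e^{-1/\rho}+t,\ 1-e^{-1/\rho}-t]\times[\rho+t,\ 1-\rho-t].$$

Call $A$ *admissible* if $\hat z(A)\in Q_\varepsilon$. This is the test made by the algorithms in [10, Section 3.1].

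The theorem of [10] assumes that the statistics consider only admissible ranges. We need slightly less. Let $\mathcal C\subseteq\mathcal A$ be the family of ranges considered, which may depend on the samples. Assume that for each $A\in\mathcal C$, *at least one* of $A$ and $A_N$ is admissible. Define

$$\Phi=\max_{A\in\mathcal C}\phi(z(A)),\qquad \Phi_{n,s}=\max_{A\in\mathcal C}\phi(\hat z(A_N)),$$

where an empty maximum is $0$. For example, $\mathcal C$ may consist of all admissible ranges. It may instead consist of all ranges whose net range is admissible, and then $\Phi_{n,s}$ is the best sampled score of an admissible net range.

## 4. WHY ONE LEMMA SUFFICES

We prove the sampling lemma, apply it to both $S$ and $N$, and then pass from counts to scores.

### 4.1 Sampling Error through Random Merging

LEMMA 4.1. *Let $\mu$ be a distribution on a finite set, and let $\mathcal F$ be a family of subsets that contains $\emptyset$ and has growth $d$. Let $\hat\mu$ be the empirical distribution of $s$ independent draws from $\mu$. With probability at least $1-6e^{-d}$,*

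$$\max_{F\in\mathcal F}|\hat\mu(F)-\mu(F)|\le21\sqrt{d/s}.$$

PROOF. *Random signs.* Fix points $x_1,\dots,x_s$, take independent uniform signs $\sigma_i$, and put $\sigma(F)=\sum_{i:\,x_i\in F}\sigma_i$. We first show that

$$\Pr\Big[\max_{F\in\mathcal F}|\sigma(F)|>10\sqrt{ds}\Big]\le2e^{-d}.\tag{1}$$

Choose $J\ge1$ with $|\mathcal F|\le e^{Jd}$, and set $\mathcal F_J=\mathcal F$. In round $j=J-1,\dots,0$, draw $(4^j-1)d$ fresh *probes* independently and uniformly from the list $x_1,\dots,x_s$. Form $\mathcal F_j$ by keeping one member of $\mathcal F_{j+1}$ for each trace on these probes, always keeping $\emptyset$. Then $|\mathcal F_j|\le e^{jd}$ and $\mathcal F_0=\{\emptyset\}$.

Condition on $\mathcal F_{j+1}$, which is independent of the signs and of the probes of round $j$. Call an ordered pair $F,G\in\mathcal F_{j+1}$ *bad* if $F$ and $G$ agree on these probes and

$$\sigma(F)-\sigma(G)>t_j:=(3j+4)\,2^{-j}\sqrt{ds/2}.$$

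Suppose $F$ and $G$ differ on a fraction $p$ of the list. If $p=0$, the pair is never bad. Otherwise $\sigma(F)-\sigma(G)$ is a sum of $ps$ independent signs. By Hoeffding's inequality and then AM–GM, the pair is bad with probability at most

$$(1-p)^{(4^j-1)d}\,e^{-t_j^2/(2ps)}\le\exp\Big(d-4^jdp-\frac{t_j^2}{2ps}\Big)\le\exp\Big(d-2^jt_j\sqrt{2d/s}\Big)=e^{-3(j+1)d}.$$

Round $j$ has at most $e^{2(j+1)d}$ ordered pairs. So the probability that some round has a bad pair is at most $\sum_{j\ge0}e^{-(j+1)d}\le2e^{-d}$. If there is no bad pair, follow any $F$ through its successive representatives down to $\emptyset$. This gives $|\sigma(F)|\le\sum_{j\ge0}t_j=14\sqrt{ds/2}<10\sqrt{ds}$, which proves (1).

*Ghost sample.* Now let $x_1,\dots,x_s$ be the random sample, and let $x_1',\dots,x_s'$ be an independent copy. Let $q$ be the probability that some $F$ violates the conclusion. Given a sample with such an $F$, Chebyshev's inequality shows that the copy estimates $\mu(F)$ within $1/\sqrt s$ with probability at least $3/4$. Hence

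$$\frac34\,q\le\Pr\Big[\max_{F\in\mathcal F}\Big|\sum_{i=1}^s\big(\mathbf 1_F(x_i)-\mathbf 1_F(x_i')\big)\Big|>20\sqrt{ds}\Big].$$

Exchanging $x_i$ with $x_i'$ preserves the joint distribution. So multiplying the $i$th term by $\sigma_i$ leaves the probability on the right unchanged. The resulting event forces the event in (1) for one of the two samples. Thus $\frac34q\le4e^{-d}$, and $q\le 6e^{-d}$. $\square$

### 4.2 Accuracy and Coverage of the Two Samples

LEMMA 4.2. *Let $\eta\in(0,1/2]$ and $\delta\in(0,1)$. Sizes $n=O(\frac1\eta(\nu\log\frac1\eta+\log\frac1\delta))$ and $s=O(\frac1{\eta^2}(\nu+\log\frac1\delta))$, or any larger ones, ensure the following with probability at least $1-\delta$.*

*(a) $\|\hat z(A)-z(A)\|_\infty\le\eta$ for all $A\in\mathcal A$.*

*(b) $\|z(A)-z(B)\|_\infty\le\eta$ for all $A,B\in\mathcal A$ that agree on $N$.*

PROOF. Assume $\emptyset\in\mathcal A$, since adding it raises the VC-dimension by at most one. Call an element of $X^\ell$ a *block*. Let $H(A,B)$ be the set of blocks with an entry in $A\triangle B$, and put

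$$\mathcal H_\ell=\{H(A,B):A,B\in\mathcal A\},\qquad d_\ell=\lceil4\nu\ln(16\ell)+\ln(24/\delta)\rceil .$$

We check that $\mathcal H_\ell$ has growth $d=d_\ell$. The case $j=0$ is trivial. For $j\ge1$, the trace of $H(A,B)$ on $(4^j-1)d$ blocks is determined by the traces of $A$ and $B$ on at most $4^jd\ell$ points. By Sauer's lemma and $\ln(ex)\le x$, the logarithm of the number of traces is at most

$$2\nu\ln\frac{e\,4^jd\ell}{\nu}=2\nu\ln\frac{ed}{4\nu}+2\nu\ln(4^{j+1}\ell)\le\frac d2+2\nu j\ln(16\ell)\le jd .$$

So Lemma 4.1 applies to $\mathcal H_\ell$, with failure probability at most $\delta/4$. We use it twice for each $\mu\in\{m,b\}$.

(a) Take $\ell=1$ and $s\ge21^2d_1/\eta^2$. Since $\mathcal A\subseteq\mathcal H_1$, the sample $S_\mu$ estimates every $\mu(A)$ within $\eta$.

(b) Take $\ell=\lceil1/\eta\rceil$ and $n\ge42^2d_\ell\,\ell$, and cut $42^2d_\ell$ disjoint blocks from $N_\mu$. These estimate the probability of every $H(A,B)$ within $1/2$. If $A$ and $B$ agree on $N$, none of these blocks lies in $H(A,B)$. Therefore $1-(1-\mu(A\triangle B))^\ell\le1/2$, and so

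$$|\mu(A)-\mu(B)|\le\mu(A\triangle B)\le(\ln2)/\ell\le\eta.\qquad\square$$

### 4.3 Combined Error Bound

THEOREM 4.1 (Theorem 5.2 of [10], with $\rho$ explicit). *Let $(X,\mathcal A)$ have VC-dimension at most $\nu$ and a conforming mapping $\psi$. Let $0<\varepsilon<\rho\le1$ and $\delta\in(0,1)$. Samples of sizes*

- $n=O\big(\frac1{\varepsilon\rho}(\nu\log\frac2{\varepsilon\rho}+\log\frac1\delta)\big)$ *and*
- $s=O\big(\frac1{(\varepsilon\rho)^2}(\nu+\log\frac1\delta)\big)$

*ensure that, with probability at least $1-\delta$, simultaneously for every family $\mathcal C$ as in Section 3,*

$$\Phi-\varepsilon\le\Phi_{n,s}\le\Phi+\varepsilon .$$

PROOF. Apply Lemma 4.2 with $\eta=\varepsilon\rho/6$, and let $A\in\mathcal C$. Consecutive points in the list

$$\hat z(A),\quad z(A),\quad z(A_N),\quad \hat z(A_N)$$

differ by at most $\eta$ in each coordinate. One end of the list lies in $Q_\varepsilon$, and $3\eta\le\varepsilon$, so all four points lie in the box $Q_0$. On this box,

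$$|\partial_x\phi|=\Big|\ln\frac x{1-x}-\ln\frac y{1-y}\Big|\le\frac1\rho+\ln\frac1\rho\le\frac2\rho,\qquad|\partial_y\phi|=\Big|\frac{1-x}{1-y}-\frac xy\Big|\le\frac1\rho .$$

Hence $|\phi(z(A))-\phi(\hat z(A_N))|\le\frac3\rho\cdot2\eta=\varepsilon$. Take the maximum over $A\in\mathcal C$. $\square$

For fixed $\rho$, the size $s$ is the one printed in [10]. The size $n$ is at most the printed $O(\frac{\nu\log\nu}{\varepsilon}\log\frac{\nu\log\nu}{\varepsilon\delta})$, and it has no $\log\nu$ factors.

### 4.4 Scope of the Statement

The proof is complete. The following remarks only compare Theorem 4.1 with other readings of [10].

**On the Parameter $\rho$.** The printed sizes omit $\rho$, but Sections 3.1 and 5.3 of [10] work at accuracy proportional to $\varepsilon\rho$, as we do. Some dependence on $\rho$ is necessary. Take a single range with $z(A)=(1/2,3\rho)$, set $\varepsilon=\rho/2$ and $s=\Theta(1/\varepsilon^2)$, and let $\rho\to0$. By the central limit theorem, the sampled score fluctuates on the scale $1/\sqrt{\rho s}=\Theta(\sqrt\rho)$, which is much larger than $\varepsilon$.

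**On Separate Cutoffs.** One could maximize the true score over admissible ranges and, separately, the sampled score over admissible net ranges. Call these maxima $\Phi'$ and $\Phi'_{n,s}$. On the event of Lemma 4.2, part (a) and the gradient bound give $\Phi'_{n,s}\le\Phi'+\varepsilon$. If $\hat z(A)\in Q_{\varepsilon+\varepsilon\rho/2}$, then $A_N$ is admissible, so $\Phi'_{n,s}\ge\phi(z(A))-\varepsilon$. Thus $|\Phi'-\Phi'_{n,s}|\le\varepsilon$ whenever a maximizer of $\Phi'$ clears the cutoff by $\varepsilon\rho/2$.

With no margin, this version is false. Fix $\rho=0.2$ and $\varepsilon=0.01$, let $s$ be large, and put $r=\lceil0.21s\rceil-1$. Let $m$ and $b$ be uniform on sets much larger than $ns$, and draw the four samples independently. The ranges are one set $C$ with $z(C)=(1/2,r/s)$, together with all sets $C\cup\{x\}$. Here $\nu=1$, and $\psi(Y)=C\cup Y$ is conforming.

The number of points of $S_b$ in $C$ is binomial with mode $r$. So with probability $\Omega(1/s)$, this number equals $r$, the sample $S_b$ avoids $N$, and about half of $S_m$ lies in $C$. Then no net range is admissible, and $\Phi'_{n,s}=0$. However, $C\cup\{x\}$ is admissible for $x\in S_b\setminus C$, so $\Phi'$ is close to $\phi(0.5,0.21)>0.2$. For small $\delta$, a failure probability of $\Omega(1/s)$ is incompatible with $s=\Theta(\log\frac1\delta)$.

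**On Sampling without Replacement.** When $m$ and $b$ are uniform on their supports, the theorem also holds for uniformly random subsets. A random $n$-subset can be coupled to contain $n$ independent draws, and enlarging $N$ preserves (b).

For (a), suppose first that $s$ is at most half the population. In Lemma 4.1, draw the ghost sample without replacement from the unsampled points. Exchanges still preserve the joint distribution. Given the first sample, the ghost estimate has variance at most $1/(4s)$, and its mean lies on the opposite side of $\mu(F)$ from $\hat\mu(F)$. The same proof therefore applies. For larger $s$, apply this case to the $s'<s$ unsampled points, since the error of the sample is $s'/s$ times their error.

## 5. CONCLUSIONS

The sample-then-scan guarantee follows from one sampling lemma, one count of traces, and two partial derivatives. Random merging replaces the packing lemma, and blocking replaces both the $\varepsilon$-net theorem and the VC-dimension bound for symmetric differences. Nothing before Theorem 4.1 uses the form of $\phi$, so the same proof serves any score that is Lipschitz on $Q_0$. We have not tried to optimize the constants.

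## 6. REFERENCES

[1] N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

[2] M. Csikós and N. H. Mustafa. Optimal approximations made easy. *Information Processing Letters*, 2022. arXiv:2008.08970.

[3] R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6:899–929, 1978.

[4] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69:217–232, 1995.

[5] D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 2:127–151, 1987.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[7] M. Kulldorff. A spatial scan statistic. *Communications in Statistics: Theory and Methods*, 26:1481–1496, 1997.

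[8] Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62:516–527, 2001.

[9] M. Matheny and J. M. Phillips. Computing approximate statistical discrepancy. arXiv:1804.11287, 2018.

[10] M. Matheny, R. Singh, L. Zhang, K. Wang, and J. M. Phillips. Scalable spatial scan statistics through sampling. In *SIGSPATIAL*, 2016.

[11] M. Matheny, D. Xie, and J. M. Phillips. Scalable spatial scan statistics for trajectories. arXiv:1906.01693, 2019.

[12] F. Namjoo, D. McClelland, M. Matheny, and J. M. Phillips. Sampling for region-aggregated spatial scan statistics. arXiv:2607.01451, 2026.

[13] S. Sabato and N. Tishby. Multi-instance learning with any hypothesis class. *Journal of Machine Learning Research*, 13, 2012.

[14] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

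[15] M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Annals of Probability*, 22:28–76, 1994.

[16] V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16:264–280, 1971.
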